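# Sharp Adaptive Estimation of Conditional Third Central Moment and Other Conditional Cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact local asymptotic minimax mean integrated squared error for the conditional third central moment, and for any other conditional cumulant, given a scalar index variable. The target lies in a Sobolev ball of integer order. The other cumulants may have any smoothness, apart from certain boundary values. Under moment, continuity and nondegeneracy conditions, the usual rate is attainable when the lower cumulants are smoother than an explicit threshold, and unattainable when they are rougher. Above the threshold, one estimator attains the exact constant without knowing any smoothness. The constant can jump as the mean becomes smoother, while the rate stays the same. We also derive the pointwise bias and variance of a local linear version.

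**Keywords:** Adaptive estimation, conditional cumulant, conditional third central moment, local linear estimator, Pinsker constant.

**AMS Subject Classification:** 62G05, 62G20.

## §1. Introduction

Smoothing powers of residuals or differences is the usual way to estimate conditional moments beyond the mean. For the variance function, Fan and Yao (1998) showed that a smooth unknown mean costs nothing asymptotically. Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020) found the minimax rates under a rough mean, and Cai and Wang (2008) studied adaptation. Recent work treats a constant variance in higher dimensions (Aronow and Lopatto (2026), Dobriban, Mukherjee, Robins and Wang (2026)) and the cumulants of an error independent of the covariate (Jin, Mackey and Syrgkanis (2025)). For the conditional third central moment, Fang and Yu (2011) gave formulas for the bias, variance and mean integrated squared error (MISE) of a local linear estimator. They required three derivatives of the mean and of the target, two derivatives of the design density, and an undersmoothed estimate of the mean.

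These results give either a rate or the risk of one particular estimator. Exact minimax constants go back to Pinsker (1980). They are known for the conditional mean (Efromovich and Pinsker (1996), Galtchouk and Pergamenshchikov (2008)), for the parameter of a known family of conditional laws (Efromovich (1996)), and for a vector of Gaussian signals in a joint ellipsoid (Matsuda (2022)). We know of none for a higher conditional moment when the lower ones and the error law are unknown.

In this paper we find this constant for every conditional cumulant, and we attain it adaptively. The result is local around a fixed nondegenerate law. It concerns a scalar index variable and a target of integer Sobolev order $\beta$, and it excludes the boundary values in (C5) below. The constant depends on the smoothness of the other cumulants. For example, take the third central moment with $\beta=2$, a variance function of smoothness above 2, and a mean of smoothness $s_1$.

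- For $s_1<2/15$, the rate $n^{-4/5}$ is unattainable.
- For $2/15<s_1<1/5$, the rate is attainable, but even exact knowledge of the variance function does not lower the constant.
- For $s_1>1/5$, the smoothness of the variance can be used, and the constant can drop.
- At $s_1=2$ the constant can drop again. At this value it solves a variational problem that extends Pinsker's.

We also obtain expansions of the form given by Fang and Yu (2011) under weaker smoothness conditions. Under their smoothness conditions, the variance with optimal weights never exceeds the one they state.

Several tools are borrowed. Linear aggregation on a held-out sample is due to Nemirovski (2000); see Rigollet and Tsybakov (2007) for sharp adaptation by aggregation. The polynomial correction of Fourier series follows Eubank and Speckman (1990). Localized trigonometric priors are used by Galtchouk and Pergamenshchikov (2008). Hiding a change of variance in a rapidly oscillating random mean is the idea of Wang et al. (2008) and Shen et al. (2020). Centering a correction term over a wider window is related to the outrigger estimator of the mean by Young, Shah and Samworth (2026).

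Section 2 introduces the model and the estimators, and Section 3 states the main results. Section 4 explains how the amount of smoothing is selected. Two examples are worked out in Section 5. The Appendix contains the proofs.

## §2. Model and Estimator

We observe $n$ independent copies $(X_i,U_i)$ of a pair $(X,U)$, where $X$ is real and $U\in[0,1]$ has density $f$. Let $\kappa_j(u)$ be the $j$-th cumulant of $X$ given $U=u$. Thus $\kappa_1=m$ is the mean, $\kappa_2=\sigma^2$ is the variance and $\kappa_3=\gamma_3$ is the third central moment.

Fix integers $1\le r\le k$. The target is $\kappa_r$, and smoothness assumptions are placed on $\kappa=(\kappa_1,\dots,\kappa_k)^\top$. The main case is $r=k=3$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and $\mathbf e_j$ for the unit vectors of $\mathbb R^k$.

For a law $F$ with $2k$ moments, define polynomials $\psi_j(x;F)$ by the formal identity

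$$1+\sum_{j=1}^k\psi_j(x;F)\frac{z^j}{j!}\equiv\exp\Big\{zx-\sum_{j=1}^k\kappa_j(F)\frac{z^j}{j!}\Big\}\pmod{z^{k+1}}.\tag{2.1}$$

They are the influence functions of the cumulants. With $Y=X-m$, the first three are

$$\psi_1=Y,\qquad\psi_2=Y^2-\sigma^2,\qquad\psi_3=Y^3-3\sigma^2Y-\gamma_3.$$

Let $\Sigma(F)$ be the covariance matrix of $\psi=(\psi_1,\dots,\psi_k)^\top$ under $F$. Its entries are polynomials in the first $2k$ moments of $F$.

Firstly, we bin the data. Put

$$L=\lceil\log n\rceil,\qquad N=L\lceil n/L^4\rceil,\qquad n'=\lfloor n/L\rfloor .$$

Divide $[0,1]$ into $L$ equal intervals $I$, and also into $N$ equal bins $B$. Set aside the last $n'$ observations. From the remaining responses in each bin, compute Fisher's $k$-statistics, which are the unbiased U-statistics for the first $k$ cumulants. For a bin with $\nu$ responses, the first two are the sample mean and variance, and the third is

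$$\frac{\nu}{(\nu-1)(\nu-2)}\sum_i(X_i-\bar X)^3 .$$

If $\nu<k$, set all of them to zero. This gives a step function $T=(T_1,\dots,T_k)^\top$ on $[0,1]$. The last $n'$ observations give an independent step function $T'$ in the same way.

Secondly, we smooth. For $d\in\mathbb Z$, let $e_{I,d}(u)=L^{1/2}e^{2\pi\mathrm i dLu}1_I(u)$. Let $S_{I,l}$ be the orthogonal projection onto the span of those $e_{I,d}$ with

$$(1+1/L)^l\le|d|<(1+1/L)^{l+1}.\tag{2.2}$$

It maps real functions to real functions. Let $\mathcal V$ be the real linear span of

$$u^i1_I,\qquad S_{I,l}u^i,\qquad S_{I,l}T_j,$$

over all $I$, $0\le i\le L$, $0\le l\le L^2$ and $1\le j\le k$. Our estimator is the least squares fit

$$\widehat\kappa_r=\arg\min_{g\in\mathcal V}\|T_r'-g\|^2.\tag{2.3}$$

For pointwise estimation of $\gamma_3$, let $K$ be a bounded symmetric probability density with compact support. Put $K_h=K(\cdot/h)/h$ and $\bar K=2K-K*K$. At an interior point and for small $h$, the local linear fit to a function on $[0,1]$ is its convolution with $K_h$. For $J\subset\{1,2\}$ and constants $c_j$, define

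$$\widetilde\gamma_3(u)=K_h*\Big\{T_3+\sum_{j\in J}c_j\big(T_j-\bar K_{Lh}*T_j\big)\Big\}(u).\tag{2.4}$$

## §3. Asymptotic Properties

Smoothness is measured as follows. Put $|g|_0=\sup|g|$. For an integer $s\ge1$, let $|g|_s=\|g^{(s)}\|$ be the Sobolev seminorm. For any other $s>0$, let $|g|_s$ be the Hölder seminorm of $g^{(\lfloor s\rfloor)}$ with exponent $s-\lfloor s\rfloor$.

Fix $s_1,\dots,s_k\ge0$ such that $s_r=\beta$ is a positive integer. Define

$$\rho=\frac{\beta}{2\beta+1},\qquad b_j=\min\{s_{j_1}+\dots+s_{j_p}:\ p\ge2,\ j_1+\dots+j_p=j\},$$

where $j_1,\dots,j_p$ are positive integers. Thus $b_1=\infty$, $b_2=2s_1$ and $b_3=\min(3s_1,s_1+s_2)$.

We work near a law $P_0$ of $(X,U)$, with design density $f_0$ and cumulant functions $\kappa_{0j}$. Let $\Sigma(u)$ be the matrix $\Sigma$ of its conditional law at $u$, and put $V(u)=\Sigma(u)/f_0(u)$. We use the following conditions.

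(C1) The density $f_0$ is continuous and positive on $[0,1]$.

(C2) $\mathsf E_0(X^l|U=u)$ is continuous on $[0,1]$ for $l\le2k$.

(C3) $\Sigma(u)$ is nonsingular for every $u$, and $\sup_u\mathsf E_0(|X|^{2k+\delta_0}|U=u)<\infty$ for some $\delta_0>0$.

(C4) $|\kappa_{0j}|_{s_j}<\infty$ for $j\le k$.

(C5) $b_j\ne\rho$ whenever $s_j\ge\beta$.

Nonsingularity in (C3) only means that each conditional law has more than $k$ support points.

Fix $Q_1,\dots,Q_k\in(0,\infty)$. Let $\mathcal P_\epsilon$ consist of all laws $P$ such that

$$|\kappa_j-\kappa_{0j}|_{s_j}^2\le Q_j\qquad(j\le k),$$

and such that $f$ and the first $2k$ conditional moments are uniformly within $\epsilon$ of those of $P_0$. The minimax MISE is

$$R_n(\epsilon)=\inf_{\check\kappa}\sup_{P\in\mathcal P_\epsilon}\mathsf E_P\|\check\kappa-\kappa_r\|^2 ,$$

where the infimum is over all estimators. The answer depends on the effective squared radii

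$$q_j=\begin{cases}\infty,&s_j<\beta\ \text{ or }\ b_j<\rho,\\ Q_j,&s_j=\beta\ \text{ and }\ b_j>\rho,\\ 0,&s_j>\beta\ \text{ and }\ b_j>\rho.\end{cases}\tag{3.1}$$

For $\lambda\in[0,\infty)^k$, $\Lambda=\mathrm{diag}(\lambda)$ and $\xi>0$, let

$$D_\lambda(u,\xi)=\min\big\{a^\top V(u)a:\ a=\mathbf e_r-\xi^\beta\Lambda^{1/2}z,\ z\in\mathbb R^k,\ |z|\le1\big\}.$$

Let $\mathrm d\Omega=\pi^{-1}\mathrm du\,\mathrm d\xi$ on $[0,1]\times(0,\infty)$. With the convention $0\cdot\infty=0$, put

$$\Pi(q)=\inf_{\lambda\in[0,\infty)^k}\Big\{\lambda^\top q+\int D_\lambda\,\mathrm d\Omega\Big\}.\tag{3.2}$$

**Theorem 3.1** Assume (C1) to (C5).

(i) If $b_r>\rho$, then $0<\Pi(q)<\infty$ and

$$\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}n^{2\rho}R_n(\epsilon)=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}n^{2\rho}\sup_{P\in\mathcal P_\epsilon}\mathsf E_P\|\widehat\kappa_r-\kappa_r\|^2=\Pi(q).$$

(ii) If $b_r<\rho$, then $n^{2\rho}R_n(\epsilon)\to\infty$ for every $\epsilon>0$.

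**Remark 1** The estimator (2.3) uses none of $P_0$, $s_j$ and $Q_j$, whereas the competitors in $R_n(\epsilon)$ may use all of them. For $r=2$, the threshold $2s_1=\rho$ is the one found for rates by Wang et al. (2008) and Shen et al. (2020). We do not determine the constant on the boundaries excluded by (C5), or the slower rate in case (ii).

To evaluate the constant, define for a set $J$ of indices other than $r$

$$v_J(u)=\min_c\mathsf{Var}_0\Big(\psi_r+\sum_{j\in J}c_j\psi_j\,\Big|\,U=u\Big),$$

$$\Pi_J=\{(2\beta+1)Q_r\}^{1/(2\beta+1)}\Big\{\frac{\beta}{\pi(\beta+1)}\int_0^1\frac{v_J(u)}{f_0(u)}\mathrm du\Big\}^{2\rho}.\tag{3.3}$$

**Proposition 3.1** Assume (C1) to (C5) and $b_r>\rho$.

(i) If $q_j\in\{0,\infty\}$ for all $j\ne r$, then $\Pi(q)=\Pi_J$ with $J=\{j:q_j=0\}$.

(ii) In general $\Pi(q)\le\Pi_\emptyset$. Equality holds if and only if, for every $j\ne r$,

$$q_j\ge q_j^*:=Q_r\,\frac{\int_0^1V_{jr}^2/V_{rr}\,\mathrm du}{\int_0^1V_{rr}\,\mathrm du}.$$

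**Remark 2** For $r=k=1$, (3.3) is the constant of Efromovich and Pinsker (1996). In general, a cumulant that is smoother than the target serves as a control variate, but only if $b_j>\rho$. If $s_j\ge\beta$ and $b_j<\rho$, oscillations of the lower cumulants can imitate a change in $\kappa_j$. The prior used for Theorem 3.1(i) then keeps $\kappa_j=\kappa_{0j}$, so even knowing $\kappa_j$ would not help.

The next result is the pointwise counterpart. Write $\mu_2=\int t^2K(t)\mathrm dt$ and $\nu_0=\int K^2(t)\mathrm dt$.

**Theorem 3.2** Let $r=k=3$ and $\beta=2$, and let the data follow a law $P_0$ satisfying (C1), (C2) and (C4). Suppose that $\gamma_3$ is twice continuously differentiable and that $\min(3s_1,s_1+s_2)>2/5$. Let $J=\{j\le2:s_j>2,\ b_j>2/5\}$, $h\asymp n^{-1/5}$ and $u\in(0,1)$. Then

$$\begin{aligned}\mathsf E\,\widetilde\gamma_3(u)-\gamma_3(u)&=\frac{h^2\mu_2}{2}\gamma_3''(u)+o(h^2),\\ \mathsf{Var}\,\widetilde\gamma_3(u)&=\frac{\nu_0}{nhf_0(u)}\mathsf{Var}\Big(\psi_3+\sum_{j\in J}c_j\psi_j\,\Big|\,U=u\Big)+o\Big(\frac1{nh}\Big).\end{aligned}\tag{3.4}$$

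The same holds if the $c_j$ in (2.4) are replaced by estimates from the last $n'$ observations that converge to them in mean square.

**Remark 3** Fang and Yu (2011) state expansions of this form, conditionally on the design, with the variance factor $\omega(u)=\mathsf{Var}(Y^3|U=u)$. Their smoothness conditions give $1\in J$. Since $Y^3-\gamma_3=\psi_3+3\sigma^2\psi_1$, the optimal factor in (3.4) then satisfies $v_J\le\omega$.

We use $\omega$ only as a benchmark and do not rely on their theorem. Their bound for the double sum in their (A.5) omits the products of two terms sharing the index $j$, and these contribute to the variance at the leading order.

## §4. Bandwidth Selection

Fang and Yu (2011) recommended selecting the bandwidth by generalized cross-validation. In (2.3), the least squares fit to $T_r'$ makes this choice, and it has the following guarantee.

**Theorem 4.1** Assume (C1), (C2) and (C4), and let $\epsilon\le\min f_0/2$. There is a constant $C$ such that, for all large $n$ and all $P\in\mathcal P_\epsilon$,

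$$\mathsf E_P\|\widehat\kappa_r-\kappa_r\|^2\le\mathsf E_P\min_{g\in\mathcal V}\|g-\kappa_r\|^2+C\big\{L^5/n+N^{-2\min(b_r,1/2)}\big\}.\tag{4.1}$$

The minimum in (4.1) is the loss of an oracle that knows $\kappa_r$. On each interval and each frequency block, this oracle chooses both the amount of shrinkage and the weights of the other cumulants. The remainder is $o(n^{-2\rho})$ when $b_r>\rho$. The powers of $L$ in Section 2 are chosen to simplify the proofs and are not tuned for finite samples.

## §5. Examples

We compute the constants for the two error shapes simulated by Fang and Yu (2011). Take $r=k=3$ and $\beta=2$. Under $P_0$, let $Y$ be independent of $U$, and either a centered standard exponential or a standard normal variable. The matrices $\Sigma$ are, respectively,

$$\begin{pmatrix}1&2&6\\2&8&36\\6&36&216\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0&0\\0&2&0\\0&0&6\end{pmatrix}.$$

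Table 1 gives the factor $v_J$ in (3.3) when $s_2>2$. The sample size needed for a given small minimax MISE is asymptotically proportional to this factor.

Table 1 The optimal factor $v_J$ and the benchmark $\omega$

| Error | $2/15<s_1<1/5$ | $1/5<s_1<2$ | $s_1>2$ | $\omega$ |
|---|---|---|---|---|
| Exponential | 216 | 54 | 36 | 261 |
| Normal | 6 | 6 | 6 | 15 |

With exponential errors, crossing $s_1=1/5$ is worth a fourfold increase of the sample size. If instead $s_2<2$ and $s_1=2$, Proposition 3.1(ii) shows that the constant is below $\Pi_\emptyset$ exactly when $Q_1<Q_3/1296$.

For the Epanechnikov kernel and $\|\gamma_3''\|^2=Q_3$, the leading term of the MISE formula of Fang and Yu (2011) has minimum $0.436\,Q_3^{1/5}(n^{-1}\int\omega/f_0)^{4/5}$. The minimax value is $0.399\,Q_3^{1/5}(n^{-1}\int v_J/f_0)^{4/5}$. For $s_1,s_2>2$, the ratio of the second to the first is about $0.19$ in the exponential case and $0.44$ in the normal case.

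## Appendix

The letter $C$ denotes constants that do not depend on $n$ or $P$. Except in the proof of Theorem 3.2, we put $h=n^{-1/(2\beta+1)}$, so that $h^{2\beta}=(nh)^{-1}=n^{-2\rho}$.

**Lemma A.1** Assume (C1), (C2) and (C4), and let $0\le\epsilon\le\min f_0/2$. Uniformly over $P\in\mathcal P_\epsilon$, we have $T=\kappa+W+Z$, where

$$\sup_u\mathsf EW_j(u)^2\le CN^{-2\min(s_j,b_j,1/2)}.\tag{A.1}$$

The function $Z$ is constant on bins, its values $Z_B$ are centered and uncorrelated across bins, and

$$(n/N)\,\mathsf EZ_BZ_B^\top=V(u)+O(\epsilon)+o(1)\tag{A.2}$$

uniformly in $B$ and $u\in B$. The same holds for $T'=\kappa+W'+Z'$, with $n'$ in place of $n$.

**Proof** Let $\nu_B$ be the number of observations used in $B$, and let $F_B$ be the law of $X$ given $U\in B$. On $B$, put

$$Z=\{T-\kappa(F_B)\}1\{\nu_B\ge k\},\qquad W=\kappa(F_B)1\{\nu_B\ge k\}-\kappa .$$

Given the bin memberships, the responses are independent, and those in $B$ have law $F_B$. Hence the $Z_B$ are centered and uncorrelated.

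The kernels of the $k$-statistics have bounded second moments, and their linear terms are the $\psi_j(\cdot;F_B)$. By Hoeffding's (1948) variance formula, the conditional covariance of $Z_B$ is $\Sigma(F_B)/\nu_B+O(\nu_B^{-2})$ when $\nu_B\ge k$.

In both subsamples $\mathsf E\nu_B\ge L^2/C$. Chernoff's bound therefore gives $\mathsf P(\nu_B<k)\le Ce^{-L^2/C}$, together with

$$\mathsf E(\nu_B^{-1};\nu_B\ge k)\sim1/\mathsf E\nu_B,\qquad \mathsf E(\nu_B^{-2};\nu_B\ge k)=o(1/\mathsf E\nu_B).$$

Also, $\Sigma(F_B)$ and $N\mathsf P(U\in B)$ are within $O(\epsilon)+o(1)$ of $\Sigma(u)$ and $f_0(u)$. This proves (A.2).

The functions $\kappa_j$ and the seminorms $|\kappa_j|_{s_j}$ are uniformly bounded. If $s_j\ge1$, interpolation also bounds $\|\kappa_j'\|$. Thus the oscillation of $\kappa_j$ on a bin is at most $CN^{-\min(s_j,1/2)}$. The law of total cumulance (Brillinger (1969)) states that

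$$\kappa_j(F_B)=\sum\mathrm{cum}\big(\kappa_{j_1}(U),\dots,\kappa_{j_p}(U)\,\big|\,U\in B\big).$$

The sum is over the set partitions of $\{1,\dots,j\}$, and $j_1,\dots,j_p$ are the block sizes. The term with $p=1$ is an average of $\kappa_j$ over $B$. A joint cumulant with $p\ge2$ is multilinear and invariant under shifts. It is therefore bounded by $C$ times the product of the oscillations, which is at most $CN^{-\min(b_j,1/2)}$. Since $e^{-L^2/C}$ is smaller than any power of $1/n$, (A.1) follows. □

By (A.2) and the Cauchy–Schwarz inequality on each bin, every fixed $g\in L_2[0,1]$ satisfies

$$\mathsf E\langle Z_j,g\rangle^2\le C\|g\|^2/n,\qquad\mathsf E\langle Z_j',g\rangle^2\le C\|g\|^2/n'.\tag{A.3}$$

A *field* will mean a measurable map $x:[0,1]\times(0,\infty)\to\mathbb R^k$. Put $\Psi(x)=x_r^2/(1+x^\top V^{-1}x)$.

**Lemma A.2** Assume (C1) to (C3), and let $q\in[0,\infty]^k$ with $0<q_r<\infty$. Then $0<\Pi(q)<\infty$, and $\Pi(q)$ equals

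$$G(q)=\sup\Big\{\int\Psi(x)\,\mathrm d\Omega:\ \int\xi^{2\beta}x_j^2\,\mathrm d\Omega\le q_j\ \text{ for all }j\Big\}.$$

The supremum may be restricted to continuous, compactly supported fields with $x_j\equiv0$ when $q_j=0$ and with strict inequality when $q_j>0$.

**Proof** Using $a^\top Va\ge a_r^2/(V^{-1})_{rr}$ on one side, and taking $z$ proportional to $\mathbf e_r$ on the other, we get

$$(1-\lambda_r^{1/2}\xi^\beta)_+^2/(V^{-1})_{rr}\le D_\lambda\le(1-\lambda_r^{1/2}\xi^\beta)_+^2V_{rr}.\tag{A.4}$$

Hence $0<\Pi(q)<\infty$, and only $\lambda_r>0$ matters in (3.2).

Write $(a^\top Va)^{1/2}$ as the maximum of $y^\top a$ over $y^\top V^{-1}y\le1$. The minimax theorem gives

$$D_\lambda^{1/2}=\max_{y^\top V^{-1}y\le1}\big(y_r-\xi^\beta|\Lambda^{1/2}y|\big).\tag{A.5}$$

For $c\ge0$ we have $\sup_{t\ge0}\{ty_r^2/(1+t)-tc^2\}=(|y_r|-c)_+^2$. Substituting $x=t^{1/2}y$ with $y^\top V^{-1}y=1$ therefore yields

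$$D_\lambda=\sup_{x\in\mathbb R^k}\{\Psi(x)-\xi^{2\beta}x^\top\Lambda x\}.\tag{A.6}$$

Integration shows that $G\le\Pi$.

For the converse, let $J=\{j:q_j=0\}$ and $J_1=\{j:0<q_j<\infty\}$. As a function of the coordinates in $J_1$, $G$ is finite and nondecreasing. It is also concave. Indeed, take two feasible fields and $\theta\in(0,1)$. Since $\Omega$ has no atoms, Lyapunov's convexity theorem gives a set carrying the fraction $\theta$ of the objective integrals and of the $J_1$-constraint integrals of both fields. Use the first field on this set and the second off it.

Let $(\lambda_j)_{j\in J_1}$ be a supergradient of $G$ at $q$, which is nonnegative, and put $\lambda_j=0$ for $j\notin J_1$. Every bounded, compactly supported field whose $J$-coordinates vanish satisfies

$$\lambda^\top q+\int\{\Psi(x)-\xi^{2\beta}x^\top\Lambda x\}\,\mathrm d\Omega\le G(q).$$

Maximize pointwise over increasing finite subsets of a countable dense set of values containing 0. Monotone convergence gives $\lambda^\top q+\int D^J\mathrm d\Omega\le G(q)$, where $D^J$ is the supremum (A.6) restricted to vectors whose $J$-coordinates vanish.

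Now let $\lambda_j\uparrow\infty$ for $j\in J$. By (A.5) and compactness, $D_\lambda\downarrow D^J$. Since $G(q)<\infty$, the lower bound in (A.4) forces $\lambda_r>0$. The upper bound then allows dominated convergence, which gives $\Pi(q)\le G(q)$.

For the last assertion, truncate a feasible field so that it is bounded and compactly supported. Multiply it by a constant slightly below one, and approximate its nonzero coordinates in $L_2$ by uniformly bounded continuous functions with a common compact support. □

**Lemma A.3** Assume (C1) to (C4), and let $H=\{j:b_j<\rho\}$. Let $x$ and $x^*$ be continuous, compactly supported fields such that

- $x_j\equiv0$ if $s_j>\beta$;
- $\int\xi^{2\beta}x_j^2\,\mathrm d\Omega<Q_j$ if $s_j=\beta$;
- $x_j^*\equiv0$ if $j\notin H$.

Then, for every $\epsilon>0$,

$$\liminf_{n\to\infty}n^{2\rho}R_n(\epsilon)\ge\int\frac{x_r^2}{1+(x+x^*)^\top V^{-1}(x+x^*)}\,\mathrm d\Omega.\tag{A.7}$$

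**Proof** Fix $\eta\in(0,1/2)$. Constants may depend on $\eta$ unless we say otherwise.

*Step 1: laws with prescribed cumulants.* Let $\psi=\psi(U,X)$ be the vector (2.1) for the conditional law of $P_0$. Let $\bar\psi$ be $\psi1\{|X|\le M\}$ centered given $U$, and put $g=\{\mathsf E_0(\bar\psi\psi^\top|U)\}^{-1}\bar\psi$. By (C3), both $\mathsf E_0(\bar\psi\psi^\top|U)$ and $\mathsf E_0(\bar\psi\bar\psi^\top|U)$ tend uniformly to $\Sigma(U)$ as $M\to\infty$. So, for a large fixed $M$, the function $g$ is bounded and

$$\mathsf E_0(g|U)=0,\qquad\mathsf E_0(\psi g^\top|U)=\mathrm{Id},\qquad\mathsf E_0(gg^\top|U)\preceq(1+\eta)\Sigma(U)^{-1}.\tag{A.8}$$

Define a polynomial map $\Phi:\mathbb R^k\to\mathbb R^k$ by

$$1+\sum_j\Phi_j(\Delta)\frac{z^j}{j!}\equiv\exp\Big(\sum_j\Delta_j\frac{z^j}{j!}\Big)\pmod{z^{k+1}}.$$

It is injective, because $\Phi_j(\Delta)-\Delta_j$ depends only on $\Delta_1,\dots,\Delta_{j-1}$. For $p\ge1$ and $j=j_1+\dots+j_p\le k$,

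$$\partial_{j_1}\cdots\partial_{j_p}\Phi(0)=\frac{j!}{j_1!\cdots j_p!}\,\mathbf e_j.\tag{A.9}$$

For $\Delta:[0,1]\to\mathbb R^k$ of small supremum norm, let

$$\mathrm dP_\Delta=\{1+g^\top\Phi(\Delta(U))\}\,\mathrm dP_0 .$$

This is a probability law with design density $f_0$. Its first $2k$ conditional moments are within $O(\|\Delta\|_\infty)$ of those of $P_0$. By (A.8), $\mathsf E_\Delta(\psi|U)=\Phi(\Delta(U))$. By (2.1), the same expectation equals $\Phi(\kappa(U)-\kappa_0(U))$, where $\kappa$ and $\kappa_0$ are the cumulant vectors of $P_\Delta$ and $P_0$. Thus $\kappa=\kappa_0+\Delta$ exactly.

*Step 2: the smooth part of the prior.* Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ outside a subset of $[0,1]$ of measure $\eta$. Let $w=1/\lceil1/(Lh)\rceil\sim Lh$. Divide $[0,1]$ into intervals $I_l=[u_l,u_l+w)$. For $i\ge1$, put $\xi_i=\pi ih/w$ and

$$e_{li}(u)=\sqrt{2/w}\,\sin\{\pi i(u-u_l)/w\}1_{I_l}(u),\qquad\varphi_{li}(u)=\chi\{(u-u_l)/w\}\,e_{li}(u).$$

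Write $x_{li}=x(u_l,\xi_i)$ and $x^*_{li}=x^*(u_l,\xi_i)$. For each $l$, only $O(L)$ of these are nonzero. For continuous, compactly supported $F$, the Riemann sums satisfy

$$h\sum_{l,i}F(u_l,\xi_i)\to\int F\,\mathrm d\Omega.\tag{A.10}$$

Let the $\tau_{li}$ be independent, with a common smooth, even, compactly supported density of variance one and Fisher information at most $1+\eta$. A rescaled smooth truncation of the normal density has these properties. Define

$$t=n^{-1/2}\sum_{l,i}\tau_{li}x_{li}\varphi_{li},\qquad t^*=n^{-1/2}\sum_{l,i}\tau_{li}x^*_{li}\varphi_{li}.$$

For each fixed integer $d\ge0$, uniformly in $\tau$,

$$\|t^{(d)}\|_\infty+\|t^{*(d)}\|_\infty=O(L^{1/2}h^{\beta-d}).\tag{A.11}$$

For bounded $\xi_i$, Leibniz's rule gives $\|\varphi_{li}^{(\beta)}\|\le h^{-\beta}\{\xi_i^\beta+O(1/L)\}$. By (A.10),

$$\mathsf E\|t_j^{(\beta)}\|^2\le\int\xi^{2\beta}x_j^2\,\mathrm d\Omega+o(1).$$

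By (A.11), $\|t_j^{(\beta)}\|^2$ is a sum of $1/w$ independent terms of size $O(wL)$. Chebyshev's inequality gives

$$\mathsf P\big(\|t_j^{(\beta)}\|^2>Q_j\big)=O(wL^2)\qquad\text{if }s_j=\beta.\tag{A.12}$$

*Step 3: the rough part of the prior.* Put $\delta=1/(nL)$ and $A_j=\delta^{s_j}/L$. For each $j\in H$, fix a decomposition $j=j_1+\dots+j_p$ attaining $b_j$, where $p=p(j)$. A *label* is a pair $(j,\alpha)$ with $j\in H$ and $\alpha\in\{0,1\}^p$. Let $M_0$ be the number of labels, and put

$$y_{j\alpha}=\sum_{a=1}^p\alpha_aA_{j_a}\mathbf e_{j_a},\qquad c_{j\alpha}=\frac{(-1)^{p-\sum_a\alpha_a}}{j!}\prod_{a=1}^p\frac{j_a!}{A_{j_a}}.$$

For smooth $F$, the fundamental theorem of calculus gives

$$\mathcal D_jF:=\sum_\alpha c_{j\alpha}F(y_{j\alpha})=\frac{j_1!\cdots j_p!}{j!}\int_{[0,1]^p}(\partial_{j_1}\cdots\partial_{j_p}F)\Big(\sum_az_aA_{j_a}\mathbf e_{j_a}\Big)\mathrm dz.\tag{A.13}$$

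Divide $[0,1]$ into cells $E=[u_E,u_E+\delta)$, and let $\phi(u)=\chi\{(u-u_E)/\delta\}$ on $E$. Given $\tau$, draw one label for each cell, independently, with probabilities

$$\pi_{j\alpha}(E)=1/M_0+c_{j\alpha}t_j^*(u_E).$$

These sum to one because $\sum_\alpha c_{j\alpha}=0$. They are positive for large $n$, because $|c_{j\alpha}|\,\|t^*\|_\infty=O(L^{k+1}n^{b_j-\rho})\to0$. Let $y_E$ be the vector $y_{j\alpha}$ of the label drawn. If $H$ is empty, use a single label with $y_E=0$. Our prior is the law of $P_\Delta$, where

$$\Delta(u)=t(u)+\phi(u)y_E\qquad(u\in E).$$

We check membership in $\mathcal P_\epsilon$. First, $\|\Delta\|_\infty=o(1)$ uniformly. The rough part is nonzero only in coordinates $j$ with $s_j<\rho$. There it is $O(A_j)$ and has Lipschitz constant $O(A_j/\delta)$, so its $s_j$-seminorm is $O(A_j\delta^{-s_j})=O(1/L)$. Together with (A.11), this gives $|\Delta_j|_{s_j}=o(1)$ whenever $s_j<\beta$. If $s_j>\beta$, then $\Delta_j=0$. If $s_j=\beta$, then $\Delta_j=t_j$. By (A.12), $P_\Delta\in\mathcal P_\epsilon$ with probability $1-O(wL^2)$.

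The target is $\kappa_{0r}+t_r$. Clipping an estimator to the band $\kappa_{0r}\pm\sup_\tau\|t_r\|_\infty$ does not increase its loss under this prior, and makes the loss $O(Lh^{2\beta})$. Hence $R_n(\epsilon)$ is at least the Bayes risk minus $O(wL^3h^{2\beta})=o(h^{2\beta})$.

*Step 4: Fisher information.* After averaging over the labels, the density of the sample given $\tau$, with respect to $P_0^n$, is $\prod_E\ell_E$. Here

$$\ell_E=\sum_{j,\alpha}\pi_{j\alpha}(E)F_E(y_{j\alpha}),\qquad F_E(y)=\prod_{a:\,U_a\in E}\big\{1+g(U_a,X_a)^\top\Phi\big(t(U_a)+\phi(U_a)y\big)\big\}.$$

Fix $(l,i)$, and let a dot denote the derivative in $\tau_{li}$. The law of the design does not depend on $\tau$. Given the design, the cells are independent and their scores are centered. So the information about $\tau_{li}$ is $\mathcal I_{li}=\sum_E\mathsf E(\dot\ell_E/\ell_E)^2$, where

$$\dot\ell_E=n^{-1/2}\varphi_{li}(u_E)\sum_{j\in H}x^*_{li,j}\,\mathcal D_jF_E+\sum_{j,\alpha}\pi_{j\alpha}(E)\dot F_E(y_{j\alpha}).$$

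Only nonempty cells meeting $I_l$ contribute, and $O(w/\delta)$ cells meet $I_l$. The following bounds are uniform in $\tau$, $l$ and $i$.

Suppose that $E$ contains $\nu\ge2$ observations. Each factor of $F_E$ lies in $[1/2,2]$ and has bounded derivatives in $y$. By (A.13), $|\dot\ell_E/\ell_E|\le C^\nu(nw)^{-1/2}$. Since $\nu$ is binomial with mean $O(n\delta)=o(1)$, we have $\mathsf E(C^{2\nu};\nu\ge2)=O(n^2\delta^2)$. Such cells contribute

$$O\big\{(w/\delta)\,n^2\delta^2/(nw)\big\}=O(n\delta)=o(1).$$

Suppose that $E$ contains a single observation $(X,U)$. Then $\ell_E=1+o(1)$ and $\varphi_{li}(u_E)=\varphi_{li}(U)+O(w^{-1/2}\delta/h)$. By (A.9) and (A.13),

$$n^{1/2}\dot\ell_E=\varphi_{li}(U)\,g(U,X)^\top\widetilde x(U)+o(w^{-1/2}),\qquad\widetilde x(u)=x_{li}+\sum_{j\in H}\phi(u)^{p(j)}x^*_{li,j}\mathbf e_j .$$

By (A.8), such cells contribute at most $(1+\eta)\int\varphi_{li}^2\,\widetilde x^\top V^{-1}\widetilde x\,\mathrm du+o(1)$.

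We have $\widetilde x=x_{li}+x_{li}^*$ outside a subset of $I_l$ of measure at most $\eta(w+2\delta)$. Also $\varphi_{li}^2\le2/w$ and $\|\varphi_{li}\|\le1$. Therefore

$$\mathcal I_{li}\le(x_{li}+x_{li}^*)^\top V(u_l)^{-1}(x_{li}+x_{li}^*)+C_0\eta+o(1),\tag{A.14}$$

where $C_0$ does not depend on $\eta$.

*Step 5: the Bayes risk.* We use the van Trees inequality (Gill and Levit (1995)) in the following form. Let a scalar parameter have a smooth, compactly supported prior with Fisher information $\mathcal I_0$, in a regular model with information at most $\mathcal I$. Then the quadratic Bayes risk for an affine function of slope $c$ is at least $c^2/(\mathcal I_0+\mathcal I)$. Regularity holds here, since for fixed $n$ the likelihood is a polynomial in $\tau$ with bounded coefficients and is bounded away from zero.

Condition on all coordinates of $\tau$ except $\tau_{li}$. Then $\langle\kappa_r,e_{li}\rangle$ is affine in $\tau_{li}$ with slope $n^{-1/2}x_{li,r}\langle\varphi_{li},e_{li}\rangle$, and $\langle\varphi_{li},e_{li}\rangle\ge1-2\eta$. The $e_{li}$ are orthonormal. By Bessel's inequality, the Bayes risk is at least

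$$\frac{(1-2\eta)^2}{n}\sum_{l,i}\frac{x_{li,r}^2}{1+\eta+\sup_\tau\mathcal I_{li}}.$$

Apply (A.14) and (A.10), and then let $\eta\downarrow0$. This proves (A.7). □

**Proof of Theorem 3.1** *Lower bounds.* Suppose that $b_r>\rho$, so $r\notin H$. Take a field $\bar x$ in the restricted class of Lemma A.2. Put $x_j^*=\bar x_j1\{j\in H\}$ and $x=\bar x-x^*$. By (3.1) and (C5), Lemma A.3 applies and gives the bound $\int\Psi(\bar x)\mathrm d\Omega$. Taking the supremum, we get $\liminf n^{2\rho}R_n(\epsilon)\ge\Pi(q)$ for every $\epsilon>0$.

If $b_r<\rho$, take $x=x_r\mathbf e_r$ and $x^*=-x$. The bound (A.7) becomes $\int x_r^2\,\mathrm d\Omega$, subject only to $\int\xi^{2\beta}x_r^2\,\mathrm d\Omega<Q_r$. It can be made arbitrarily large by concentrating $x_r$ near $\xi=0$. This proves (ii).

*Upper bound.* Let $b_r>\rho$. By Theorem 4.1, which is proved below from Lemma A.1 alone, it suffices to exhibit a good element of $\mathcal V$. This element may depend on $P$.

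Let $A=\{j:q_j<\infty\}$, so that $s_j\ge\beta$ and $b_j>\rho$ for $j\in A$. Fix $\lambda$ with $\lambda_r>0$ and $\lambda_j=0$ for $j\notin A$. Let $u_I$ be the left end of $I$, and let $a_{I,l}$ attain the minimum defining $D_\lambda(u_I,2\pi Lh(1+1/L)^l)$. The coordinates of $a_{I,l}$ outside $A$ vanish. By (A.4), these vectors are uniformly bounded, and for large $n$ they are zero when $l>L^2$.

For $j\in A$, let $p_j$ be, on each $I$, the polynomial of degree at most $\beta$ such that

$$\int_I(\kappa_j-p_j)^{(i)}\mathrm du=0\qquad(i=0,\dots,\beta).$$

This triangular system has a unique solution. The derivatives of $\kappa_j-p_j$ of order below $\beta$ take equal values at the two ends of $I$. Integration by parts gives

$$\langle\kappa_j-p_j,e_{I,d}\rangle=(2\pi\mathrm i dL)^{-\beta}\langle\kappa_j^{(\beta)},e_{I,d}\rangle\qquad(d\ne0).\tag{A.15}$$

Put $p_j=0$ for $j\notin A$. For large $n$, the function

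$$g=p_r+\sum_{I,l}a_{I,l}^\top S_{I,l}(T-p)$$

belongs to $\mathcal V$. We have $\langle g-\kappa_r,e_{I,0}\rangle=0$. For $d$ in the block (2.2) and $a=a_{I,l}$,

$$\langle g-\kappa_r,e_{I,d}\rangle=(a-\mathbf e_r)^\top\langle\kappa-p,e_{I,d}\rangle+a^\top\langle Z,e_{I,d}\rangle+a^\top\langle W,e_{I,d}\rangle .$$

Write $g-\kappa_r=g_1+g_2+g_3$ accordingly.

Let $M_L$ be the operator that averages over each interval $I$. By the definition of $a_{I,l}$, (A.15), the Cauchy–Schwarz inequality and Parseval's identity,

$$\|g_1\|^2\le h^{2\beta}\sum_{j\in A}\lambda_j\|(1-M_L)\kappa_j^{(\beta)}\|^2 .$$

The operators $1-M_L$ are contractions and tend to zero uniformly on compact subsets of $L_2$. If $s_j=\beta$, the norm on the right is at most $Q_j^{1/2}+\|(1-M_L)\kappa_{0j}^{(\beta)}\|=Q_j^{1/2}+o(1)$. If $s_j>\beta$, the functions $\kappa_j^{(\beta)}$ lie in a bounded subset of a Hölder space, so the norm is $o(1)$. Thus, uniformly over $\mathcal P_\epsilon$,

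$$\|g_1\|^2\le h^{2\beta}\{\lambda^\top q+o(1)\}.\tag{A.16}$$

Each $I$ contains $N/L$ bins, and $|\int_Be_{I,d}|^2\le L/N^2$. By (A.2) and the uniform positive definiteness of $V$,

$$\mathsf E|a^\top\langle Z,e_{I,d}\rangle|^2\le\{1+C\epsilon+o(1)\}\,a^\top V(u_I)a/n.$$

Since $D_\lambda$ is nonincreasing in $\xi$, we have $a^\top V(u_I)a\le D_\lambda\{u_I,2\pi Lh|d|/(1+1/L)\}$. Comparing the sum over $d\neq0$ with an integral gives

$$\mathsf E\|g_2\|^2\le\frac{1+C\epsilon+o(1)}{\pi nhL}\sum_I\int_0^\infty D_\lambda(u_I,\xi)\,\mathrm d\xi=h^{2\beta}\{1+C\epsilon+o(1)\}\int D_\lambda\,\mathrm d\Omega.\tag{A.17}$$

Finally, (A.1) and $N\sim n/L^3$ give $\mathsf E\|g_3\|^2\le C\sum_{j\in A}\mathsf E\|W_j\|^2=o(h^{2\beta})$.

The function $g_1$ is deterministic and $g_2$ is centered. Combining (4.1), (A.16) and (A.17), we obtain

$$\limsup_{n\to\infty}n^{2\rho}\sup_{P\in\mathcal P_\epsilon}\mathsf E_P\|\widehat\kappa_r-\kappa_r\|^2\le\lambda^\top q+(1+C\epsilon)\int D_\lambda\,\mathrm d\Omega .$$

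Let $\epsilon\downarrow0$ and take the infimum over $\lambda$. Together with the lower bound, this proves (i). □

**Proof of Proposition 3.1** (i) In (3.2) we must take $\lambda_j=0$ when $q_j=\infty$, and we may let $\lambda_j\uparrow\infty$ for $j\in J$ at no cost. Then $D_\lambda\downarrow(1-\lambda_r^{1/2}\xi^\beta)_+^2v_J/f_0$. Hence

$$\Pi(q)=\min_{\lambda_r>0}\Big\{\lambda_rQ_r+\frac{2\beta^2\lambda_r^{-1/(2\beta)}}{\pi(\beta+1)(2\beta+1)}\int_0^1\frac{v_J}{f_0}\mathrm du\Big\}=\Pi_J.$$

(ii) The inequality follows from monotonicity in $q$. Let $\ell$ be the minimizing $\lambda_r$ for $J=\emptyset$, and put $y=\ell^{1/2}\xi^\beta$. The first-order condition gives

$$\ell Q_r=\int y(1-y)_+V_{rr}\,\mathrm d\Omega,\qquad\Pi_\emptyset=\int(1-y)_+V_{rr}\,\mathrm d\Omega .$$

The field $x=\{(1-y)_+/(yV_{rr})\}^{1/2}V\mathbf e_r$ satisfies $\int\Psi(x)\mathrm d\Omega=\Pi_\emptyset$ and $\int\xi^{2\beta}x_j^2\,\mathrm d\Omega=q_j^*$, with $q_r^*=Q_r$. If $q_j\ge q_j^*$ for all $j$, Lemma A.2 gives equality.

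Suppose instead that $q_j<q_j^*$ for some $j$. For small $\eta>0$, take $\lambda=\ell(\mathbf e_r+\eta\mathbf e_j)$. Then $D_\lambda=0$ for $y\ge1$. For $y<1$, choose $z=\eta^{1/2}c\,\mathbf e_j+(1-\eta c^2)^{1/2}\mathbf e_r$ with $c=V_{jr}/V_{rr}$. This gives

$$D_\lambda\le(1-y)^2V_{rr}-\eta y(1-y)V_{jr}^2/V_{rr}+O(\eta^2).$$

So $\Pi(q)\le\Pi_\emptyset+\eta\ell(q_j-q_j^*)+O(\eta^2)$, which is below $\Pi_\emptyset$ for small $\eta$. □

**Proof of Theorem 3.2** Apply Lemma A.1 with $\epsilon=0$, and insert $T=\kappa+W+Z$ into (2.4). The kernels have bounded $L_1$ norms. By (A.1) and Minkowski's inequality, the contribution of $W$ has root mean square $o(n^{-2/5})$.

For $j\in J$, the function $\kappa_j''$ is Hölder with some exponent $\eta>0$. The kernel $\bar K$ has integral one and vanishing first and second moments. So $\kappa_j-\bar K_{Lh}*\kappa_j=O\{(Lh)^{2+\eta}\}=o(h^2)$ near $u$. By Taylor's formula, the contribution of $\kappa$ is $\gamma_3(u)+h^2\mu_2\gamma_3''(u)/2+o(h^2)$.

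The contribution of $Z$ is centered. By (A.3), its terms involving $\bar K$ have variance $O\{1/(nLh)\}$. Put $a=\mathbf e_3+\sum_{j\in J}c_j\mathbf e_j$. By (A.2), the remaining term $K_h*(a^\top Z)(u)$ has variance

$$\{a^\top V(u)a+o(1)\}\frac Nn\sum_B\Big\{\int_BK_h(u-v)\,\mathrm dv\Big\}^2=\frac{\nu_0\{a^\top V(u)a+o(1)\}}{nh}.$$

The last step uses $Nh\to\infty$ and the $L_2$ convergence of local averages of $K$. This proves (3.4).

These bounds also show that the coefficient of $c_j$ in (2.4) has second moment $O(h^4)$. It is independent of the last $n'$ observations. Estimating $c_j$ as stated therefore changes (2.4) by a term of second moment $o(h^4)$, which affects neither expansion. □

**Proof of Theorem 4.1** Let $\mathrm{Pr}$ be the orthogonal projection onto $\mathcal V$. Then

$$\|\widehat\kappa_r-\kappa_r\|^2=\min_{g\in\mathcal V}\|g-\kappa_r\|^2+\|\mathrm{Pr}(W_r'+Z_r')\|^2 .$$

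The space $\mathcal V$ is independent of $T'$ and has dimension $O(L^4)$. Condition on it, and apply (A.3) to an orthonormal basis. This gives $\mathsf E\|\mathrm{Pr}\,Z_r'\|^2\le CL^4/n'\le CL^5/n$. Since $s_r\ge1$, (A.1) gives $\mathsf E\|\mathrm{Pr}\,W_r'\|^2\le CN^{-2\min(b_r,1/2)}$. This proves (4.1). □
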